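# Marginal Tables of Bounded Order Determine Generic Recursive Models with Latent Variables and Bounded Submodels

Claude

*Autonomous unpublished manuscript*

We study whether small marginal tables determine a large recursive model with latent categorical variables. Suppose that the model splits into a tree of submodels with at most $q$ cells each. We prove that, for almost every parameter value, tables of order $r(q)$ determine the joint distribution of the observed variables, whatever the size of the model. Each variable must have its own parameters, and its conditional table must be analytic in them and satisfy a mixture condition. Unrestricted, noisy-OR, logistic and probit tables all qualify, and no rank condition is imposed. The marginal tables can be placed within the submodels of an enlarged split. Tables of the same order also distinguish generic distributions arising from different graphs. Our $r(q)$ is very large, and we show that order $\lfloor\sqrt{q/2}\rfloor$ can be necessary. For unrestricted conditional tables, an order logarithmic in the number of parameters suffices if all parents are married, or if the observed variables are terminal and the total score is added to each table.

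KEY WORDS: D-split; Generic identifiability; Hyper-EM; Limited information; Mixture condition; Transfer matrix.

## 1 INTRODUCTION

Recursive models for contingency tables (Wermuth and Lauritzen 1983), also called Bayesian networks, often involve so many variables that the full table cannot be formed. One then works with marginal tables. When every variable is observed, the tables of the families in the graph determine the model. When some variables are latent, a dependence among many observed variables may leave no trace in any small table.

Estimation from marginal tables is nevertheless common. The limited-information methods of Maydeu-Olivares and Joe (2005) use margins of a fixed order and assume that these identify the model. Kim and Kim (n.d.) divide a recursive model into a tree of submodels by an operation called a d-split. Their hyper-EM algorithm is intended for models of any size, and it uses the data only through the observed table of each submodel. Whether tables of bounded size can contain enough information for this purpose is left open.

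Answers are known under rank conditions or for particular families. Chang (1996) showed that three-way tables identify suitably nonsingular Markov models on trees. Mossel and Roch (2006) gave an efficient algorithm for nonsingular trees and related the singular case to noisy parity. Spectral methods recover hidden Markov models (Hsu, Kakade, and Zhang 2012) and latent junction trees (Parikh et al. 2012) on the assumption that certain small tables have sufficient rank. Such assumptions hold generically for hidden Markov models (Huang et al. 2016) and for matrix product operators (Baumgratz et al. 2013). Allman, Matias, and Rhodes (2009) proved generic identifiability for several latent structures, and Allman et al. (2015) treated small directed graphs.

These results do not cover recursive models in general. A graph with unmarried parents typically occupies a null subset of the corresponding junction tree model, so a generic statement about the latter says nothing about the former. The difference is real: Theorem 6.1 gives recursive models that require an order exponential in the number of binary variables in a submodel.

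Our aim is to prove that bounded submodels always permit bounded tables, at almost every parameter value and under a mild condition on the conditional probabilities. The latent variables may be placed anywhere, and the parameters need not be identifiable. The reconstruction formula that we use is the one familiar from spectral methods. The new part is the proof that small tables of the required rank exist. It rests on a theorem about long products of independently varying matrices.

There are 7 sections. Section 2 states the main theorem. Section 3 attaches matrices to parts of the tree, and section 4 uses them to reduce large tables to smaller ones. Section 5 proves the main theorem and applies it to the hyper-EM. Section 6 gives a lower bound and two logarithmic upper bounds, and section 7 discusses what remains open.

## 2 PRELIMINARIES AND THE MAIN THEOREM

Let $\mathcal G=(V,E)$ be a directed acyclic graph of categorical variables, each with at least two categories. We write $pa(v)$ for the parents of $v$, $fa(v)=pa(v)\cup\{v\}$ for its family, and $\mathcal X_A$ for the set of cells of $A\subseteq V$. The model is

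$$P_\theta(x)=\prod_{v\in V}P_v(x_v\mid x_{pa(v)};\theta_v),\qquad \theta\in\Theta=\prod_{v\in V}\Theta_v .$$

Each $\Theta_v$ is a connected open subset of a Euclidean space, or a single point, and $P_v$ is real analytic on it. The variables in $O\subseteq V$ are observed, and $p_\theta$ is their joint distribution. The *order* of a marginal table of $p_\theta$ is its number of variables.

An analytic function on $\Theta$ vanishes either identically or only on a Lebesgue null set. Hence the span of finitely many analytic vectors has its largest dimension almost everywhere. We call this its *generic dimension*.

**Definition 2.1.** A *d-split* is a tree whose nodes $t$ carry sets $V_t\subseteq V$, called submodels, such that every family lies in some submodel and the nodes containing any given variable form a connected set. It has *capacity* $q$ if $|\mathcal X_{V_t}|\le q$ for all $t$.

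This is a tree decomposition of the moral graph. It is the form of d-splitting given by the Family condition of Kim and Kim (n.d., Theorem 3.2).

We may replace each node by a chain of copies of itself. We therefore assume throughout that each node has at most three neighbors, that each variable $v$ has a *home* node whose submodel contains $fa(v)$, and that different variables have different homes.

> **Mixture Condition:** For every $v$ and $\theta_v$, the table $P_v(\cdot\mid\cdot\,;\theta_v)$ is a mixture of conditional tables with entries 0 and 1, each of which is a limit of tables in the family $\{P_v(\cdot\mid\cdot\,;\eta):\eta\in\Theta_v\}$.

**Example 2.1.** The condition holds for an *unrestricted* table, by which we mean one that ranges over all positive conditional tables. It also holds for a fixed deterministic table. A noisy-OR table is a mixture of deterministic ones obtained by sending its parameters to 0 or 1.

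Now let $P(X_v=1\mid x_{pa(v)})=F(\alpha+\beta'x_{pa(v)})$, where $F$ is the logistic or normal distribution function and $\alpha,\beta$ are free. This table is the mixture, over $\varepsilon\sim F$, of the indicators of $\alpha+\beta'x_{pa(v)}>\varepsilon$. Almost surely, such an indicator is the limit of $F(c(\alpha-\varepsilon+\beta'x_{pa(v)}))$ as $c\to\infty$. □

For $q\ge2$, put

$$b=\lfloor2\log_2q\rfloor+1,\qquad m_q=\prod_{i=1}^q(i^4+1)-1,\qquad s=b\,2^{m_q},\qquad r(q)=9qs. \tag{2.1}$$

**Theorem 2.1.** *For every recursive model that satisfies the Mixture condition and has a d-split of capacity $q$, there is a null set $\mathcal Z\subset\Theta$ with the following properties.*

*(i) There are sets $C_t\subseteq O$, not depending on $\theta$, such that $|C_t|\le r(q)$ and the sets $V_t\cup C_t$ form a d-split on the same tree. If $\theta\notin\mathcal Z$ and $\theta'\in\Theta$ give the same table on every $C_t$, then $p_\theta=p_{\theta'}$.*

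*(ii) There is a rational map which takes these tables to $p_\theta$ and whose denominators do not vanish for $\theta\notin\mathcal Z$.*

*(iii) Consider two such models on the same observed variables, possibly with different graphs, latent variables and splits. Take a parameter outside the null set of each. If the two observed distributions have the same tables of order at most $r(q)$, then they are equal.*

Thus, at $\theta\notin\mathcal Z$, any function of the parameter that is identified by the full table is identified by the tables on the sets $C_t$. Neither the null set nor the Mixture condition can simply be omitted.

**Example 2.2.** Let $U_1,\dots,U_{k-1}$ be independent fair latent bits, and put $U_0=U_k=0$. Let $X_j$ equal $U_{j-1}+U_j$ modulo 2, reversed with probability $\eta_j$, for $j=1,\dots,k$. The sets $\{U_{j-1},U_j,X_j\}$ give a d-split of capacity 8. Every table of order $k-1$ is uniform, while

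$$E(-1)^{X_1+\cdots+X_k}=\prod_j(1-2\eta_j).$$

So the model with unrestricted tables has exceptional points at which order $k$ is needed. If the distributions of the $U_j$ are held fixed, which violates the Mixture condition, then order $k$ is needed at almost every $\eta$. □

## 3 TRANSFER MATRICES

A *region* $R$ is a connected set of nodes of the tree. Let $V_R$ be the union of its submodels, $H_R$ the set of variables at home in it, and $O_R=O\cap H_R$. The *separator* of an edge $\{u,t\}$ is $V_u\cap V_t$, and it has at most $q$ cells.

For $S\subseteq O_R$ and a cell $x_S$, give each $y\in\mathcal X_{V_R}$ the weight

$$1\{y_S=x_S\}\prod_{v\in H_R}P_v(y_v\mid y_{pa(v)}). \tag{3.1}$$

Sum these weights with the values on the separators of the edges leaving $R$ held fixed. If one edge leaves $R$, we call $R$ a *side*, and the result is a vector $\mu_R(x_S)$. If two edges leave $R$, the result is a *transfer matrix* $T_R(x_S)$.

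Two disjoint regions joined by an edge share exactly the variables of its separator. The array of their union is therefore obtained by multiplying their arrays and summing over that separator. In particular, for the two sides $R,R'$ of an edge,

$$p_\theta(x_A,x_B)=\mu_R(x_A)^{\top}\mu_{R'}(x_B),\qquad A\subseteq O_R,\ B\subseteq O_{R'} . \tag{3.2}$$

**Definition 3.1.** The *proper margins* of a function $f$ on $\mathcal X_S$ are the sums $\sum_{x_v}f(x_v,x_{S\setminus\{v\}})$, for all $v\in S$ and all cells $x_{S\setminus\{v\}}$. The function is *pure* if all its proper margins are zero.

A nonzero pure function has at least $2^{|S|}$ nonzero cells. Indeed, at least two of its slices along any one variable are nonzero, and each slice is pure in the remaining variables.

**Theorem 3.1.** *Assume the Mixture condition. Let two edges leave $R$, let $S\subseteq S'\subseteq O_R$ with $|S|\ge b$, and fix a cell $x^*$ of $S'$. Let $\mathcal N(\theta)$ be the span of the proper margins of the matrix-valued function*

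$$x_S\mapsto T(x_S)=T_R(x_S,x^*_{S'\setminus S}).$$

*Then, at every parameter value, each $T(x_S)$ belongs to the linear span $\mathcal N^*$ of $\bigcup_{\eta\in\Theta}\mathcal N(\eta)$.*

Proof: First replace the table of each $v\in H_R$ by one of the deterministic limits in the Mixture condition. A variable of $V_R\setminus H_R$ lies in one of the two separators, since it also occurs at its home outside $R$. Once the separator values are fixed, the variables in $H_R$ are determined successively by their parents. So at most one $y$ has nonzero weight (3.1) for each pair of separator cells. It follows that $T(x_S)\ne0$ for at most $q^2<2^{|S|}$ cells $x_S$.

If a linear functional $\varphi$ vanishes on the proper margins of $T$, then $\varphi(T(\cdot))$ is pure and has fewer than $2^{|S|}$ nonzero cells. It is therefore zero. Hence each $T(x_S)$ is a linear combination of the proper margins of $T$. These margins are limits of elements of the closed space $\mathcal N^*$, and so $T(x_S)\in\mathcal N^*$.

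Finally, (3.1) is linear in each conditional table. For general $\theta$, the matrix $T(x_S)$ is thus a mixture of matrices of the kind just considered. □

## 4 REDUCTION OF LARGE TABLES

Theorem 3.1 expresses a cell through proper margins taken at other parameter values. For identification we need margins taken at the same parameter value. We now show that a long enough product has this stronger property.

For $j=1,\dots,m$, let $\theta_j$ range over its own connected open set or single point. Let $A_j(\theta_j)$ be an analytic $q\times q$ matrix, and let $\mathcal N_j(\theta_j)$ be the span of finitely many such matrices.

> **Span Condition:** For every $j$ and $\theta_j$, the matrix $A_j(\theta_j)$ belongs to the linear span of $\bigcup_\eta\mathcal N_j(\eta)$.

Let $\mathcal I_k$ be the span of the products $B_1\cdots B_k$ in which each $B_j$ is either $A_j$ or an element of $\mathcal N_j$, the latter choice being made at least once. All factors are evaluated at the same $(\theta_1,\dots,\theta_m)$.

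**Theorem 4.1.** *Assume the Span condition. If $m=q^4$ and no $\det A_j$ vanishes identically, then $A_1\cdots A_m\in\mathcal I_m$ almost everywhere.*

Proof: See Appendix.

Transfer matrices are often singular. We handle this by separating invertible from singular blocks, a device familiar from matrix semigroups (Okniński 1998).

**Theorem 4.2.** *Assume the Span condition. If $m=m_q$, then $A_1\cdots A_m\in\mathcal I_m$ almost everywhere.*

Proof: We use induction on $q$. For $q=1$ we have $m_1=1$, and either $A_1$ is identically zero or Theorem 4.1 applies.

For $q>1$, write $k=m_{q-1}$, so that $m_q=(k+1)q^4+k$. Divide the indices into $k+1$ blocks of length $q^4$, separated by single indices $j_1,\dots,j_k$. If some block has no identically singular factor, apply Theorem 4.1 to that block and multiply by the remaining $A_j$.

Otherwise the product over each block is always singular. Fix arbitrary values of the parameters in the blocks. For $i=0,\dots,k$, write the product over block $i$ as $L_iM_i$, where $L_i$ is $q\times(q-1)$ and $M_i$ is $(q-1)\times q$. The pairs

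$$A'_i=M_{i-1}A_{j_i}L_i,\qquad \mathcal N'_i=M_{i-1}\mathcal N_{j_i}L_i,\qquad i=1,\dots,k,$$

satisfy the Span condition in dimension $q-1$. By induction, $A'_1\cdots A'_k$ belongs to the corresponding space $\mathcal I'_k$ for almost all $\theta_{j_1},\dots,\theta_{j_k}$. Now

$$A_1\cdots A_m=L_0A'_1\cdots A'_kM_k\quad\text{and}\quad L_0\mathcal I'_kM_k\subseteq\mathcal I_m .$$

The set on which $A_1\cdots A_m\in\mathcal I_m$ is defined by an equality of ranks and so is measurable. Fubini's theorem completes the proof. □

**Theorem 4.3.** *Under the assumptions of Theorem 2.1, the following holds for almost every $\theta$. For every side $R$, all $S\subseteq S'\subseteq O_R$ with $|S|\ge s$, and every cell $x^*$ of $S'$, the vector $\mu_R(x^*)$ is a linear combination of the proper margins of $x_S\mapsto\mu_R(x_S,x^*_{S'\setminus S})$.*

Proof: There are finitely many choices of $R,S,S',x^*$, so we may fix one. Write $m=m_q$. Root $R$ at the endpoint of the edge leaving it, and mark the homes of the variables in $S$. Every node has at most two children and at most one mark.

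Walk down from the root, always entering a child whose subtree has the most marks. Cut the edge just crossed as soon as at least $b$ marks have been left outside the current subtree. Then repeat the procedure in that subtree.

Let $n_j$ be the number of marks remaining after $j$ cuts, and suppose $n_j>b$. Until the next cut, the current subtree has at least $n_j-b+1\ge2$ marks, so the walk can continue. Its last step gives $n_{j+1}\ge(n_j-b)/2$. Since $n_0\ge b2^m$, induction yields

$$n_j+b\ge(n_0+b)/2^j>b\,2^{m-j}.$$

Hence $m$ cuts can be made. They produce consecutive regions $R_1,\dots,R_m$, each with two edges leaving it and at least $b$ marks, followed by a side.

Let $A_j$ be the transfer matrix of $R_j$ at the values $x^*$, and let $w$ be the vector of the final side at these values. Then $\mu_R(x^*)=A_1\cdots A_mw$. Define $\mathcal N_j$ as in Theorem 3.1, using $S\cap H_{R_j}$ and $S'\cap H_{R_j}$, and pad all matrices with zeros to size $q\times q$.

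The regions have disjoint sets of parameters, and Theorem 3.1 gives the Span condition. By Theorem 4.2, $\mu_R(x^*)\in\mathcal I_mw$ almost everywhere. This space is spanned by vectors in which at least one variable of $S$ has been summed out, and each such vector is a sum of proper margins. □

## 5 IDENTIFICATION FOR A TREE OF SUBMODELS

For disjoint $A,B\subseteq O$, let $p[A;B]$ be the matrix with entries $p(x_A,x_B)$. For a side $R$ and $A\subseteq O_R$, let $\mathcal V_R(A)$ be the column space of the matrix with columns $\mu_R(x_A)$.

We define $\mathcal Z$ as the exceptional set of Theorem 4.3, together with the zero sets of all minors of these matrices that do not vanish identically. Outside $\mathcal Z$, each of these matrices has its largest rank.

### 5.1 A Known Graph

Proof of Theorem 2.1 (i) and (ii): Let $\theta\notin\mathcal Z$. Repeated use of Theorem 4.3, with $S'=S$, shows that $\mathcal V_R(A)$ is spanned by the vectors $\mu_R(x_S)$ with $S\subseteq A$ and $|S|<s$. A basis consists of at most $q$ of them. Therefore

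$$\mathcal V_R(A)=\mathcal V_R(A')\quad\text{for some }A'\subseteq A\text{ with }|A'|\le qs. \tag{5.1}$$

As the dimensions are constant outside $\mathcal Z$, the same $A'$ serves for every $\theta\notin\mathcal Z$.

For neighbors $u,t$, let $R(u,t)$ be the side of their edge that contains $u$, and put $O_{ut}=O_{R(u,t)}$. We construct sets $A_{ut}\subseteq O_{ut}$ with

$$|A_{ut}|\le qs,\qquad \mathcal V_{R(u,t)}(A_{ut})=\mathcal V_{R(u,t)}(O_{ut}), \tag{5.2}$$

by induction on the size of the side. Let $A$ be the union of $O_{\{u\}}$ and the sets $A_{wu}$ for the neighbors $w\ne t$ of $u$. The vector of $R(u,t)$ is multilinear in the vectors of the sides $R(w,u)$. So the induction hypothesis gives $\mathcal V_{R(u,t)}(A)=\mathcal V_{R(u,t)}(O_{ut})$. Choose $A_{ut}\subseteq A$ by (5.1).

Now put

$$C_t=O_{\{t\}}\cup\bigcup_{u\text{ adjacent to }t}A_{ut}.$$

Then $|C_t|\le3qs+1\le r(q)$, and $C_t$ contains both $A_{ut}$ and $A_{tu}$. If $v\in A_{ut}$, then either $u$ is the home of $v$ or $v\in A_{wu}$ for some $w\ne t$. Thus $v$ belongs to every $C_{t'}$ on the chain from $t$ to its home. It follows that the sets $V_t\cup C_t$ form a d-split.

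By (3.2) and (5.2), the matrices $p_\theta[O_{ut};O_{tu}]$ and $p_\theta[A_{ut};A_{tu}]$ have the same rank $\rho$. No parameter value gives a larger rank. Select a nonsingular $\rho\times\rho$ submatrix $G$ of the second matrix, and do the same at every edge.

Let $p=p_{\theta'}$ be any member of the model for which the selected submatrices are nonsingular. Put $M=p[O_{ut};O_{tu}]$. Then $G=LMK$, where $L$ and $K$ are fixed matrices that sum and select rows and columns. Since $M$ has rank $\rho$, a rank factorization gives $M=MK(LMK)^{-1}LM$. That is,

$$p[O_{ut};O_{tu}]=p[O_{ut};A_{tu}]\;G^-\;p[A_{ut};O_{tu}], \tag{5.3}$$

where $G^-$ is $G^{-1}$ padded with zeros. By summation, (5.3) remains true when $O_{tu}$ is replaced by any of its subsets.

Root the tree and work upward from the leaves. At a node $t$, begin with the table on $C_t$. For each child $u$, use (5.3) to replace the variables $A_{ut}$ by $O_{ut}$. The first factor in (5.3) is the table already obtained at $u$, and $G$ is read from the table on $C_t$. At the root we obtain the table on $O$. This is the rational map in (ii).

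If $\theta'$ has the same tables as $\theta\notin\mathcal Z$, then its selected submatrices are nonsingular too. The map applies to both parameters, and (i) follows. □

### 5.2 An Unknown Graph

We need a simple fact about trees of degree at most three. If at least $3k$ nodes are marked, then some edge has at least $k$ marks on each side. Otherwise, direct every edge away from its side with fewer than $k$ marks. Some node then has no outgoing edge, and counting around it gives at most $3(k-1)+1$ marks.

Proof of Theorem 2.1 (iii): Suppose that the two distributions $p,p'$ differ, and take a minimal set $S$ on which their tables differ. Then $|S|>9s$, and the difference $f$ of these tables is pure. Choose $x^*$ with $f(x^*)\ne0$.

Locate each variable at its home. Some edge of the first tree divides $S$ into sets $B,B'$ of size at least $3s$. Some edge of the second tree has at least $s$ variables of $B$ on each side. One of its sides also contains at least $s$ variables of $B'$. Let $S_2$ consist of the latter, and let $S_1$ be the part of $B$ on the opposite side. Then $S_1$ and $S_2$ have size at least $s$ and are separated by an edge in both trees.

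Fix the variables of $S\setminus(S_1\cup S_2)$ at $x^*$, and regard the tables on $S$ as functions of $(x_1,x_2)\in\mathcal X_{S_1}\times\mathcal X_{S_2}$. Apply Theorem 4.3 to the side of the first tree that contains $S_1$. By (3.2), there is a function $\lambda_1$ such that

$$\sum_{x_1}\lambda_1(x_1)\,p(x_1,x_2)=0\quad\text{for all }x_2 .$$

Here $\lambda_1$ is the indicator of $x_1^*$ plus a sum of functions each of which is free of at least one variable of $S_1$. The second tree likewise gives a function $\lambda_2$ of this form with $\sum_{x_2}\lambda_2(x_2)\,p'(x_1,x_2)=0$ for all $x_1$. Consequently

$$\sum_{x_1,x_2}\lambda_1(x_1)\lambda_2(x_2)f(x_1,x_2)=0 .$$

Since $f$ is pure, only the two indicators contribute to this sum. It therefore equals $f(x^*)$, a contradiction. □

### 5.3 The Hyper-EM on the Enlarged Split

We consider the hyper-EM in the following form. The E-step fits the current distribution of all the variables to the observed tables of the submodels $V_t\cup C_t$, by iterative proportional fitting. The M-step replaces each $P_v$ by the fitted conditional distribution of $X_v$ given its parents. Every factor involved lies within one submodel, so both steps can be carried out on the tree with tables of bounded size.

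**Theorem 5.1.** *Fix a model with unrestricted tables, and let the true parameter $\theta_0\notin\mathcal Z$ have nonsingular Fisher information for the full observed table. There is a neighborhood of $\theta_0$ such that, with probability tending to one as the sample size $n$ grows, the iteration converges from every point of it to one estimate $\widehat\theta$. Moreover, $\sqrt n(\widehat\theta-\theta_0)$ is asymptotically normal with mean zero.*

Proof: Let the vector $g$ be a basis, modulo constants, for the span of the cell indicators of the fitted tables. At $\theta_0$, let $\Sigma$ be the covariance of $g$, let $J$ be the covariance of the complete-data score, and let $\Gamma$ be the covariance between $g$ and that score. Then $\Gamma$ is the derivative of $E_\theta g$. It has full column rank by the chain rule applied to the map of section 5.1.

For $\theta$ near $\theta_0$ and a sample mean $\gamma$ near $E_{\theta_0}g$, the E-step gives the distribution proportional to $P_\theta\exp(\lambda^\top g)$ under which $g$ has mean $\gamma$ (Csiszár 1975). The multiplier $\lambda$ is smooth in $(\theta,\gamma)$ by the implicit function theorem. The M-step gives the point $\theta^+$ at which the expected complete-data score is zero. Differentiation at the true values yields

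$$d\gamma=\Gamma\,d\theta+\Sigma\,d\lambda,\qquad J(d\theta^+-d\theta)=\Gamma^\top d\lambda .$$

So the derivative of $\theta^+$ in $\theta$ is $I-J^{-1}W$, where $W=\Gamma^\top\Sigma^{-1}\Gamma$.

The matrix $W$ is the covariance of a projection of the score, and hence $0<W\le J$. For $\gamma$ close to its true value, the iteration is therefore a contraction of a small ball in the norm defined by $J$. Its fixed point is smooth in $\gamma$, with derivative $W^{-1}\Gamma^\top\Sigma^{-1}$ at the true value. The delta method gives the limit $N(0,W^{-1})$. □

We do not claim that $\widehat\theta$ is the ML estimate from the full table.

## 6 HOW LARGE THE TABLES MUST BE

### 6.1 A Lower Bound

The model below is a latent version of a bidirected chain. Such chains are parametrized by the moments of their connected sets (Drton and Richardson 2008), and latent variables with enough categories attain the full dimension (Evans 2018). What we need is that few categories are enough.

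**Theorem 6.1.** *For each $k\ge2$ there is a recursive model with unrestricted tables, at most $2k^3$ parameters and a d-split of capacity $2k^2$, in which the tables of order $k-1$ fail to determine $p_\theta$, even locally, at almost every $\theta$.*

Proof: Take independent latent variables $U_1,\dots,U_{k-1}$ with $k$ categories each. Let the observed binary variable $X_j$, $j=1,\dots,k$, have as parents those of $U_{j-1},U_j$ that exist. The families of the $X_j$ give the d-split.

Put $\nu_{ij}=E(X_i\cdots X_j)$ for $i\le j$. For any set $S$, the moment $E\prod_{j\in S}X_j$ is the product of the $\nu_{ij}$ over the maximal intervals $[i,j]$ of $S$. So the tables of order $k-1$ are functions of the $\nu_{ij}$ other than $\nu_{1k}$.

The map $\theta\mapsto(\nu_{ij})$ is polynomial. We show that it is onto when $\theta$ may take arbitrary real values. Let the $U_j$ be uniform, with orthonormal functions $1,\phi_1,\dots,\phi_{k-1}$. For arbitrary numbers $c_{ij}$, set the entry for $X_j=1$ equal to

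$$c_{jj}+\phi_j(U_j)+\sum_{i<j}\phi_i(U_{j-1})\{c_{ij}+\phi_i(U_j)\},$$

omitting the terms that involve $U_k$. By orthonormality, $\nu_{ij}$ is the sum, over the partitions of $[i,j]$ into intervals, of the products of the corresponding $c$'s. It equals $c_{ij}$ plus a polynomial in the $c$'s of shorter intervals. The map is therefore onto.

By Sard's theorem its derivative has full row rank somewhere, and hence almost everywhere in $\Theta$. At any such point we can change $\nu_{1k}$ while keeping all the other $\nu_{ij}$ fixed. □

If $k=2^w$, each $U_j$ can be replaced by a complete graph of $w$ binary variables. Thus submodels of $2w+1$ binary variables may require tables of $2^w$ observed variables. In particular, the tables of the original submodels need not suffice.

### 6.2 Two Logarithmic Bounds

The next theorem needs no assumption on the split. We code the categories of each variable as $0,1,2,\dots$, and call $\sum_{v\in O}X_v$ the *total score*. The first step of the proof is the rank concentration argument of Agrawal, Saha, and Saxena (2013); see also Forbes, Ghosh, and Saxena (2018).

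**Theorem 6.2.** *Consider a recursive model with unrestricted tables and $D$ parameters, and put $\ell=\lfloor\log_2(D+1)\rfloor+1$. For almost every $\theta$, the distribution $p_\theta$ is determined within the model by*

*(i) its tables of order at most $\ell$, if any two parents of a common child are adjacent;*

*(ii) the joint tables of the total score with at most $\ell$ observed variables, if all observed variables are terminal.*

Proof: Let $\mathcal C$ be the complex Zariski closure of the set of multiples of the $p_\theta$. It is irreducible, of dimension at most $D+1<2^\ell$. For an array $f$ and vectors $z_v\in\mathbb C^{\mathcal X_v}$, put

$$F_f(z)=\sum_{x\in\mathcal X_O}f(x)\prod_{v\in O}z_v(x_v).$$

Let $j_k(f,z)$ be the list of partial derivatives of $F_f$ at $z$ of orders $0$ through $k$.

First take a space of arrays with basis $f_1,\dots,f_e$, where $e<2^\ell$, and let $\mathbf F=(F_{f_1},\dots,F_{f_e})$. Its derivatives $\partial^\alpha\mathbf F$ span $\mathbb C(z)^e$. Order the indices $\alpha$ by degree and then lexicographically. Call $\alpha$ new if $\partial^\alpha\mathbf F$ is not in the $\mathbb C(z)$-span of the earlier derivatives. Differentiating a linear relation shows that every index coordinatewise below a new index is new. There are $e$ new indices, and they have entries 0 or 1. So each satisfies $2^{|\alpha|}\le e$, and $j_{\ell-1}(\cdot,z)$ is injective on the space for generic $z$. In particular, it is injective on the tangent space of $\mathcal C$ at $f$ for all $(f,z)$ in a dense Zariski open set $\mathcal U$, with $f$ a smooth point.

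Next consider the variety of triples $(f,f',z)$ with $f,f'\in\mathcal C$ and $j_\ell(f,z)=j_\ell(f',z)$. Let $Y$ be an irreducible component whose projection to $(f,z)$ is dominant. The map $(f,z)\mapsto(j_\ell(f,z),z)$ is an immersion on $\mathcal U$. Comparing dimensions shows that the projection of $Y$ to $(f',z)$ is also dominant. Through a general point of $Y$ there is therefore a local holomorphic family $(f,f'(z),z)$ in $Y$, with $f$ fixed and $(f'(z),z)\in\mathcal U$.

Differentiate $j_{\ell-1}(f'(z)-f,z)=0$ in any coordinate of $z$. Since $j_\ell(f'(z)-f,z)=0$, we obtain $j_{\ell-1}(\partial f'(z),z)=0$. The vector $\partial f'(z)$ is tangent to $\mathcal C$, and so it is zero. Thus $f'$ is constant, $F_{f'-f}$ vanishes on an open set, and $f'=f$. The remaining components project into a proper closed subset. We conclude that $j_\ell(f,z)$ determines $f$ within $\mathcal C$ for generic $(f,z)$.

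It remains to move $z$ to a prescribed point $z^0$. A collection $h=(h_v)$ of invertible matrices acts on arrays, with $F_{hf}(z^0)=F_f(h^\top z^0)$. Suppose that the points $h^\top z^0$, for those $h$ that preserve $\mathcal C$, are Zariski dense. Then $j_\ell(f,z^0)$ determines a generic $f\in\mathcal C$. This property is unaffected by rescaling $f$, and so it holds for almost every $p_\theta$.

In case (i), the model consists of the positive distributions that factorize over the cliques of the associated undirected graph (Lauritzen 1996, ch. 3). It is closed under multiplication by positive functions of single variables, followed by normalization. Take positive diagonal $h_v$, and let all entries of $z^0$ be 1. The required density holds, and $j_\ell(p,z^0)$ lists the tables of order at most $\ell$.

In case (ii), passing each observed variable through an invertible positive stochastic matrix maps the model into itself, and hence preserves $\mathcal C$. Take $z^0_v(a)=2^a$. The coordinates of $h_v^\top z_v^0$ are separately chosen averages of the entries of $z_v^0$, so density holds again. The list $j_\ell(p,z^0)$ is determined by the expectations

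$$E\big[\,2^{\sum_{v\in O}X_v}\,1\{X_S=x_S\}\big],\qquad |S|\le\ell ,$$

which can be read from the stated tables. □

The saturated model of $k$ observed binary variables has $D+1=2^k$ and requires order $k$. So the bound in (i) is within one of the best possible. The model of Theorem 6.1 falls under (ii), and for it the total score reduces the required order from $k$ to $O(\log k)$.

## 7 CONCLUDING REMARKS

Fitting a large model through its submodels presupposes that their tables determine the whole. We have shown that, under the Mixture condition, this can be arranged at almost every parameter value. It is enough to add a bounded number of observed variables to each submodel of a tree of degree at most three. The number depends on the capacity of the split and not on the size of the model or the positions of the latent variables.

The bound in (2.1) is of size $2^{2^{O(q\log q)}}$. It establishes independence of the model size but is not a practical recommendation. The best order is at least $\lfloor\sqrt{q/2}\rfloor$ by Theorem 6.1, and we do not know whether it is polynomial in $q$. For a given model one can use the smallest sets satisfying (5.2), which may be much smaller than the general bound.

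Our results concern identification and large samples from a fixed model. The matrices inverted in (5.3) may be poorly conditioned near $\mathcal Z$, and we give no sample size bound that is uniform over models. The proof also uses the separate variation of the parameters of different variables, so models with parameters tied across variables are not covered.

## APPENDIX: PROOF OF THEOREM 4.1

By an *algebra* we mean a real linear space of $q\times q$ matrices that is closed under multiplication. It need not contain the identity $I$. We use the following part of Wedderburn's theory (Herstein 1968, ch. 1): a finite-dimensional algebra has a largest nilpotent ideal, and the quotient by this ideal is either zero or has an identity element. A product of two linear spaces of matrices denotes the span of the products of their elements.

Write $\Pi_k=A_1\cdots A_k$, with $\Pi_0=I$ and $\mathcal I_0=\{0\}$. Comparing generic dimensions shows that $\Pi_m\in\mathcal I_m$ either holds almost everywhere or fails almost everywhere. Suppose that it fails.

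Where the $A_j$ are invertible, put $\mathcal P_k=\mathcal I_k\Pi_k^{-1}$. The definition of $\mathcal I_k$ gives

$$\mathcal P_k=\mathcal P_{k-1}+(\mathcal P_{k-1}+\mathbb RI)\,\Pi_{k-1}\mathcal N_kA_k^{-1}\Pi_{k-1}^{-1}. \tag{A.1}$$

These spaces increase with $k$, and almost everywhere they do not contain $I$. Their generic dimensions thus lie between $0$ and $q^2-1$. Since $m=q^4$, there is a $j$ for which $\mathcal P_j$ and $\mathcal P_{j+q^2}$ have the same generic dimension.

By Fubini's theorem we can fix $\theta_1,\dots,\theta_j$ so that $\Pi_j$ is invertible, the space $\mathcal P=\mathcal P_j$ does not contain $I$, and $\mathcal P_{j+q^2}=\mathcal P$ for almost all values of the remaining parameters. Put

$$\mathcal A=\{B\in\mathcal P:\ \mathcal PB\subseteq\mathcal P\}.$$

This is an algebra not containing $I$, and it does not depend on the remaining parameters. From (A.1),

$$\mathcal N_kA_k^{-1}\subseteq\Pi_{k-1}^{-1}\mathcal A\,\Pi_{k-1},\qquad j<k\le j+q^2, \tag{A.2}$$

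almost everywhere. By continuity of the matrices spanning $\mathcal N_k$, (A.2) holds whenever $A_{j+1},\dots,A_k$ are invertible. From now on each $\theta_k$ is restricted to the dense set on which $A_k$ is invertible. By continuity, this does not change the span of $\bigcup_{\theta_k}\mathcal N_k(\theta_k)$.

Define

$$\mathcal A_j=\Pi_j^{-1}\mathcal A\,\Pi_j,\qquad \mathcal A_k=\bigcap_{\theta_k}A_k(\theta_k)^{-1}\mathcal A_{k-1}A_k(\theta_k),\quad j<k\le j+q^2 .$$

All of these are fixed algebras not containing $I$. The left side of (A.2) depends only on $\theta_k$. We may therefore intersect the right side over $\theta_{j+1},\dots,\theta_{k-1}$, which gives

$$\mathcal N_k(\theta_k)\subseteq\mathcal A_{k-1}A_k(\theta_k). \tag{A.3}$$

The dimensions of the $q^2+1$ algebras $\mathcal A_j,\dots,\mathcal A_{j+q^2}$ are nonincreasing and less than $q^2$. Hence $\dim\mathcal A_k=\dim\mathcal A_{k-1}$ for some $k$. For this $k$,

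$$A_k(\theta_k)^{-1}\mathcal A_{k-1}A_k(\theta_k)=\mathcal A_k\quad\text{for every }\theta_k. \tag{A.4}$$

Write $\mathcal B=\mathcal A_{k-1}$, and let $\mathcal H$ be the group of invertible matrices $h$ with $h^{-1}\mathcal Bh=\mathcal B$. Fix one value $\theta_k^0$. By (A.4), $A_k(\theta_k)A_k(\theta_k^0)^{-1}\in\mathcal H$ for every $\theta_k$. The Span condition at $\theta_k^0$, together with (A.3), now yields

$$I=\sum_iB_ih_i\quad\text{for some }B_i\in\mathcal B,\ h_i\in\mathcal H. \tag{A.5}$$

Let $\mathcal J$ be the largest nilpotent ideal of $\mathcal B$, say with $\mathcal J^a=0$. Conjugation by $\mathcal H$ preserves $\mathcal J$. Choose $Q\in\mathcal B$ representing the identity of $\mathcal B/\mathcal J$, or $Q=0$ if this quotient is zero. Then $(I-Q)\mathcal B\subseteq\mathcal J$.

Multiplying (A.5) on the left by $I-Q$ shows that $I-Q$ is a sum of matrices $Nh$ with $N\in\mathcal J$ and $h\in\mathcal H$. A product of $a$ such matrices is zero, because each $h$ can be moved to the right by conjugation. Thus $(I-Q)^a=0$. On expanding this identity, we find that $I$ is a polynomial in $Q$ with no constant term. So $I\in\mathcal B$, a contradiction. □

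## REFERENCES

Agrawal, M., Saha, C., and Saxena, N. (2013), "Quasi-polynomial hitting-set for set-depth-Δ formulas," in *Proceedings of the 45th ACM Symposium on Theory of Computing*, pp. 321-330.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009), "Identifiability of parameters in latent structure models with many observed variables," *Annals of Statistics*, 37, 3099-3132.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. (2015), "Parameter identifiability of discrete Bayesian networks with hidden variables," *Journal of Causal Inference*, 3, 189-205.

Baumgratz, T., Gross, D., Cramer, M., and Plenio, M. B. (2013), "Scalable reconstruction of density matrices," *Physical Review Letters*, 111, 020401.

Chang, J. T. (1996), "Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency," *Mathematical Biosciences*, 137, 51-73.

Csiszár, I. (1975), "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, 3, 146-158.

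Drton, M. and Richardson, T. S. (2008), "Binary models for marginal independence," *Journal of the Royal Statistical Society*, Ser. B, 70, 287-309.

Evans, R. J. (2018), "Margins of discrete Bayesian networks," *Annals of Statistics*, 46, 2623-2656.

Forbes, M. A., Ghosh, S., and Saxena, N. (2018), "Towards blackbox identity testing of log-variate circuits," in *Proceedings of the 45th International Colloquium on Automata, Languages, and Programming*.

Herstein, I. N. (1968), *Noncommutative Rings*, Mathematical Association of America.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A spectral algorithm for learning hidden Markov models," *Journal of Computer and System Sciences*, 78, 1460-1480.

Huang, Q., Ge, R., Kakade, S., and Dahleh, M. (2016), "Minimal realization problems for hidden Markov models," *IEEE Transactions on Signal Processing*, 64, 1896-1904.

Kim, S.-H. and Kim, S.-H. (n.d.), "A divide-and-conquer method for large recursive models with incomplete categorical data," manuscript, Korea Advanced Institute of Science and Technology.

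Lauritzen, S. L. (1996), *Graphical Models*, Oxford: Clarendon Press.

Maydeu-Olivares, A. and Joe, H. (2005), "Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables: A unified framework," *Journal of the American Statistical Association*, 100, 1009-1020.

Mossel, E. and Roch, S. (2006), "Learning nonsingular phylogenies and hidden Markov models," *Annals of Applied Probability*, 16, 583-614.

Okniński, J. (1998), *Semigroups of Matrices*, Singapore: World Scientific.

Parikh, A. P., Song, L., Ishteva, M., Teodoru, G., and Xing, E. P. (2012), "A spectral algorithm for latent junction trees," arXiv:1210.4884.

Wermuth, N. and Lauritzen, S. L. (1983), "Graphical and recursive models for contingency tables," *Biometrika*, 70, 537-552.
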